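\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\ld}{\ell_{\mathrm d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{What the Monitor Learns: The Exact Age-Leakage Trade-off for Time-Stamped Bernoulli Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor that receives status updates also reads their time stamps, and so learns when the source was active. We determine how much it must learn in order to stay fresh. Updates reach a server as a Bernoulli process of known rate $\lambda\in(0,1)$. Timeliness is measured by the expected time-average Age of Information (AoI), and privacy by the asymptotic maximal leakage (MaxL) rate from the arrivals to the delivered time stamps and their delivery times. For every leakage budget $\Lambda>0$, we find the minimum AoI over all causal servers, with unlimited storage and private randomness. An optimal server stores no updates. It forwards each arrival with a probability that grows with the age, given by a scalar recursion, and it pauses if its running information density exceeds a budget. As $\Lambda\to0$, with $\tau=\ln(1/\lambda)/\Lambda$, the minimum AoI is $(\tau+3)/2+c_\lambda\tau^{1/3}+O(\tau^{-1/3})$, where $c_\lambda$ is explicit in terms of the first zero of the derivative of the Airy function. We also give the optimal trade-off for deterministic servers in closed form. As $\Lambda\to0$ they lose a constant factor, while accumulate-and-dump servers lose an unbounded one.
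\end{abstract}

\begin{IEEEkeywords}
Age of information, maximal leakage, time stamps, Bernoulli process, causal rate-distortion, Dinkelbach optimization, Airy function.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{smart} home or a medical sensor that reports to a cloud service has two audiences. One is whoever taps the link and sees when encrypted packets are sent. The other is the service itself, which opens each packet and reads its time stamp. Both can use what they see to infer when the user was active.

Sathyavageeswaran, Sarwate, Mandayam and Yates~\cite{source} studied the first audience. In their model a \emph{source} passes time-stamped updates to a \emph{server}, which may delay or discard them on their way to a \emph{monitor}. Timeliness is the Age of Information (AoI)~\cite{kaul}, and the privacy loss is the maximal leakage (MaxL)~\cite{issa} from the arrival times to the transmission times. They compared two families of Last-Come-First-Served (LCFS) policies. \emph{Coupled} policies run a preemptive queue, and \emph{decoupled} policies dump the freshest update on an independent timer. The best policy they found is a decoupled one whose timer is as nearly periodic as possible.

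In that model the monitor sees more than the eavesdropper, but only the eavesdropper's view is counted as leakage. We ask about the other view: \emph{how much must the monitor learn about the arrival process in order to maintain a given age?}

The two problems call for different defenses. Delay cannot hide from the monitor when a delivered update was generated, and the time stamp cannot simply be removed, since the monitor needs it to know how old its information is. The server can only hide what happened in the other slots. A server that always sends its freshest update does this badly, because it also reveals that the source was silent from the time stamp to the delivery.

For Bernoulli arrivals of known rate $\lambda\in(0,1)$ and a budget of $\Lambda$ nats per slot, we prove the following results. Here $h$ is the binary entropy function.
\begin{itemize}
\item We compute the leakage to the monitor for the two LCFS families of~\cite{source}. As $\Lambda\to0$ their ranking is reversed. The best coupled age is asymptotic to $1/(\lambda\Lambda)$, and the best decoupled age to $\ln(1/\Lambda)/(2\Lambda)$ (Theorem~\ref{thm:lcfs}, Corollary~\ref{cor:lcfs}).
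\item We find the minimum age over \emph{all} causal policies for every $\Lambda>0$, together with a policy that attains it (Theorem~\ref{thm:main}). This is our main result.
\item We expand this minimum as $\Lambda\to0$, with an error that tends to zero. The leading term is $\ln(1/\lambda)/(2\Lambda)$, and the next is of order $\Lambda^{-1/3}$ with an Airy constant (Theorem~\ref{thm:airy}).
\item We find in closed form the minimum age over all deterministic causal policies. Its leading term is $h(\lambda)/(2\lambda\Lambda)$ (Theorem~\ref{thm:det}).
\end{itemize}

Two design rules follow for this model. Holding an update gives no advantage, so an optimal server needs no packet buffer. Private randomness, on the other hand, is valuable. At $\lambda=1/2$ it halves the age in the high-privacy limit.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:lcfs} evaluates the LCFS families. Section~\ref{sec:thin} introduces budgeted thinning, which Section~\ref{sec:opt} shows to be optimal. Section~\ref{sec:det} treats deterministic servers. Sections~\ref{sec:num} and~\ref{sec:conc} compare the policies and list open problems. The longer proofs are in the Appendix.

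\subsection{Related Work}

The closest work is~\cite{source} and its conference version~\cite{isit}, from which we take the timing model, both metrics and the benchmark policies. Those papers optimize within particular policy classes, against an adversary who does not see time stamps. Other studies of age and privacy protect different secrets, such as the energy state of a transmitter~\cite{ozel} or the content of fresh updates~\cite{arafa}.

\.{I}nan and Telatar~\cite{inan} found the optimal causal trade-off between age and the \emph{number} of updates selected from a memoryless process. Their policy waits a fixed time and then takes the next arrival. We use these threshold policies in Section~\ref{sec:det}, and the linear-cost case of our Lemma~\ref{lem:hold} is a slotted form of their result. The new step in that section is the reduction of a leakage constraint to a rate constraint, at exactly $h(\lambda)/\lambda$ nats per update. For randomized servers the cost is not linear, and threshold policies are suboptimal at high privacy. The bits spent on time stamps also appear in~\cite[Sec.~VII]{inovan}, in a different age-distortion model.

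Gallager~\cite{gallager} bounded the information about arrival times that a network must convey in order to deliver every message with a given mean delay. Lapidoth, Mal\"ar and Wang~\cite{lapidoth} found the rate needed to describe a set that covers all points of a Poisson process. Our server instead certifies a subset of the points, causally, with age as the distortion. The resulting problem is a nonanticipative rate-distortion problem in the sense of Gorbunov and Pinsker~\cite{gorbunov}, and its deterministic version is related to causal source coding~\cite{neuhoff}. We know of no earlier solution for this distortion.

Several of our tools are known. Issa, Wagner and Kamath~\cite{issa} showed for the Shannon cipher system that MaxL and mutual information have the same optimal rate under an expected distortion constraint. Section~\ref{sec:thin} obtains this effect causally by stopping when a running privacy loss exceeds a budget. This is the idea of a privacy filter~\cite{rogers}, and particularly of a realisation-level filter~\cite{taylor}. As in~\cite{source}, we handle a ratio objective by Dinkelbach's method~\cite{dinkelbach}. The proof of Lemma~\ref{lem:airy} is the classical ground-state substitution for the Airy operator.

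\section{System Model}\label{sec:model}

\noindent\textbf{Notation.} Logarithms are natural, so leakage is in nats. We write $[n]=\{1,\dots,n\}$, $x^n=(x_1,\dots,x_n)$, $y^+=\max(y,0)$, and $\sd$ for standard deviation. The rate $\lambda\in(0,1)$ is fixed, and implied constants may depend on it. We set
\begin{equation}
\lb=1-\lambda,\qquad \kappa=\frac{\lb}{\lambda},\qquad \ell=\ln\frac1\lambda,\qquad \ld=\frac{h(\lambda)}{\lambda}.
\end{equation}

The arrival indicators $X_1,X_2,\dots$ are i.i.d.\ Bernoulli$(\lambda)$. If $X_r=1$, an update with time stamp $r-1$ reaches the server at the start of slot $r$. We call it \emph{update $r$}. It can be transmitted in slot $r$ or later, and a transmission takes one slot. As in~\cite{source}, payloads are not modeled.

\subsection{Server Policies}

In slot $t$ the monitor observes $Z_t\in\{0,1,\dots,t\}$. The value $0$ means silence. A value $r\ge1$ means that update $r$ is transmitted, which requires $X_r=1$. A \emph{causal policy} $\pi$ is any sequence of conditional distributions $P(z_t\mid x^t,z^{t-1})$ that respects this requirement. It is \emph{deterministic} if they are all point masses. Policies may depend on $\lambda$, and storage is unlimited. The eavesdropper of~\cite{source} sees only $Y_t=\ind{Z_t\ne0}$.

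\subsection{Information Leakage}

\begin{definition}[Issa et al.~\cite{issa}]
The MaxL from the arrivals to the monitor is
\begin{equation}
\Lk(X^n\to Z^n)=\ln\sum_{z^n}\max_{x^n\in\{0,1\}^n}P(z^n\mid x^n).
\end{equation}
\end{definition}

We use two properties from~\cite{issa}: $\Lk(X^n\to Z^n)\ge I(X^n;Z^n)$, and MaxL is additive over independent input-output pairs. For a causal policy, $\Lk(X^n\to Z^n)$ is also nondecreasing in $n$, because $P(z^n\mid x^n)=\sum_{z_{n+1}}P(z^{n+1}\mid x^{n+1})$.

\subsection{Age of Information}

Let $U_0=0$, and let $U_t=\max(Z_1,\dots,Z_t)$ be the freshest update delivered by the end of slot $t$. The \emph{gap} and the \emph{age} in slot $t$ are
\begin{equation}
G_t=t-U_{t-1},\qquad A(t)=G_t+1.
\end{equation}
This is the age convention of~\cite{source}.

\subsection{Trade-offs}

A policy $\pi$ has leakage rate and AoI
\begin{equation}
\Lambda(\pi)=\limsup_{n\to\infty}\frac1n\Lk(X^n\to Z^n),\qquad
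\Delta(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E[A(t)].
\end{equation}
Let $\Delta^*(\Lambda)$ be the infimum of $\Delta(\pi)$ over causal policies with $\Lambda(\pi)\le\Lambda$. Let $\Delta^*_{\det}(\Lambda)$ be the same infimum over deterministic policies. Forwarding every arrival at once minimizes the age on every sample path, so $\Delta(\pi)\ge1+1/\lambda$ for all $\pi$.

\section{LCFS Coupled and Decoupled Policies}\label{sec:lcfs}

We begin with the two families of~\cite{source}. A \emph{coupled} policy gives each update an independent service time $S\ge1$. Update $r$ is transmitted in slot $r+S-1$, unless another update arrives in slots $r+1,\dots,r+S-1$. A \emph{decoupled} policy makes dump attempts at i.i.d.\ intervals $D$ of finite support. Each attempt sends the freshest update that has arrived since the previous attempt, if there is one. A constant $D$ gives Deterministic Accumulate-and-Dump (DAD). The ages are~\cite[Corollary~1 and Theorem~5]{source}
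\begin{equation}\label{eq:oldages}
\Delta_{\mathrm{coupled}}=1+\frac{1}{\lambda\E[\lb^{S-1}]},\qquad
\Delta_{\mathrm{decoupled}}=\frac1\lambda+\frac{\E[D^2]}{2\E[D]}+\frac12 .
\end{equation}

\begin{theorem}[LCFS Leakage to the Monitor]\label{thm:lcfs}
The leakage rate is $\ln z$, where $z>1$ is the unique root of
\begin{align}
z^{-1}+\E[z^{-S}]&=1&&\text{for a coupled policy},\label{eq:coupled}\\
\E[(D+1)z^{-D}]&=1&&\text{for a decoupled policy}.\label{eq:decoupled}
\end{align}
\end{theorem}

For the eavesdropper, the counterpart of \eqref{eq:decoupled} in~\cite{source} is $\E[2z^{-D}]=1$. A dump attempt has two outcomes for the eavesdropper, but $D+1$ outcomes for the monitor.

\begin{corollary}[Best LCFS Trade-offs]\label{cor:lcfs}
For $0<\Lambda\le\min\{\ln2,\ln(1/\lb)\}$, the infimum of the AoI over coupled policies with leakage rate at most $\Lambda$ is
\begin{equation}
1+\frac{1}{\lambda(e^\Lambda-1)}.
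\end{equation}
Over decoupled policies, the infimum is $(1+o(1))\ln(1/\Lambda)/(2\Lambda)$ as $\Lambda\to0$, and DAD attains this asymptotic value.
\end{corollary}

Both proofs are in Appendix~\ref{app:lcfs}.

\section{Budgeted Thinning Policies}\label{sec:thin}

\subsection{Age-Dependent Thinning}

A \emph{hazard sequence} is a sequence $q=(q_a)_{a\ge1}$ in $[0,\lambda]$. Put $P_a=\prod_{i<a}(1-q_i)$, and call $q$ \emph{admissible} if $\sum_a aP_a<\infty$. A thinning server keeps a counter that starts at $1$. When the counter equals $a$, an arrival is forwarded at once with probability $q_a/\lambda$ and is otherwise discarded. The counter returns to $1$ after a transmission, and increases by one after any other slot. The time $D$ between transmissions then satisfies $P(D\ge a)=P_a$.

The mutual information between a Bernoulli$(\lambda)$ variable $X$ and a binary variable $V\le X$ of mean $p$ is
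\begin{equation}
\phi(p)=h(p)-\lambda h(p/\lambda),\qquad 0\le p\le\lambda.
\end{equation}
We have $\phi(0)=0$ and $\phi(\lambda)=h(\lambda)$. For $p<\lambda$,
\begin{equation}\label{eq:phider}
\phi'(p)=\ln\frac{1-p}{\lambda-p},\qquad \phi''(p)=\frac{\kappa}{(1-p/\lambda)(1-p)}.
\end{equation}
To an admissible $q$ we attach an information rate and an age,
\begin{equation}\label{eq:RD}
R(q)=\frac{\sum_aP_a\phi(q_a)}{\sum_aP_a},\qquad
\Delta(q)=1+\frac{\sum_aaP_a}{\sum_aP_a}=\frac{\E[D]+3}{2}+\frac{\Var(D)}{2\E[D]}.
\end{equation}

\subsection{Budgeted Thinning Leakage and Age}

Plain thinning can have a MaxL rate above $R(q)$, because MaxL accounts for every input, however unlikely. For instance, $q\equiv\lambda$ has $R(q)=h(\lambda)$ but leaks $\ln2$ per slot. A budget removes the difference.

\begin{definition}[Budgeted Thinning]\label{def:bt}
Divide time into frames $m=1,2,\dots$, where frame $m$ has $m$ slots. Each frame starts with the counter at $1$ and a ledger $J$ at $0$. The server thins according to $q$. After a slot with counter value $a$, it adds to $J$ the amount
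\begin{equation}\label{eq:ledger}
\begin{cases}
\ell&\text{if an update was forwarded},\\
\ln(1-q_a/\lambda)-\ln(1-q_a)&\text{if an update was discarded},\\
-\ln(1-q_a)&\text{if no update arrived}.
\end{cases}
\end{equation}
Once $J>mR(q)+m^{2/3}$, the server is silent for the rest of the frame.
\end{definition}

The amount \eqref{eq:ledger} is the information density of the slot, and its mean is $\phi(q_a)$. The entry for a discarded update is nonpositive, so hiding an arrival earns credit.

\begin{theorem}[Budgeted Thinning]\label{thm:bt}
Fix a hazard sequence $q$ that is nondecreasing and not identically zero. In frame $m$, the MaxL is at most $mR(q)+O(m^{2/3})$, and the expected sum of the ages is at most $m\Delta(q)+O(1)$. Consequently $\Lambda(\pi)\le R(q)$ and $\Delta(\pi)\le\Delta(q)$. The per-frame bounds also hold if each frame uses one of two such sequences according to a fixed schedule.
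\end{theorem}

The proof is in Appendix~\ref{app:bt}. The leakage bound is a property of the channel from $X^n$ to $Z^n$, so it remains valid if the true arrivals are not Bernoulli$(\lambda)$. The age bound does depend on the arrival law.

\section{Optimal Causal Policy}\label{sec:opt}

We now identify the best hazard sequence and show that no causal policy improves on it. Define
\begin{equation}\label{eq:F}
F(v)=\begin{cases}v,&v\le\ell,\\ h(\lambda)+\lb\ln(e^v-1),&v>\ell.\end{cases}
\end{equation}
For $s>0$, consider the following system in the unknowns $\theta\in\mathbb R$ and $(v_a)_{a\ge0}$:
\begin{equation}\label{eq:rec}
v_0=0,\qquad v_{a-1}=s(a-\theta)+F(v_a)\quad(a\ge1),\qquad 0\le v_a=O(a).
\end{equation}
It has exactly one solution, by Lemma~\ref{lem:dink} below. We write $\theta_s$ for its value of $\theta$ and set
\begin{equation}\label{eq:qs}
q^s_a=\frac{(\lambda e^{v_a}-1)^+}{e^{v_a}-1},\qquad a\ge1.
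\end{equation}

\begin{theorem}[Optimal Age-Leakage Trade-off]\label{thm:main}
Let the arrivals be Bernoulli$(\lambda)$ with $0<\lambda<1$. For each $\Lambda\in(0,h(\lambda))$ there is an $s>0$ with $R(q^s)=\Lambda$. Budgeted thinning with $q^s$ minimizes the AoI over all causal policies with leakage rate at most $\Lambda$, and
\begin{equation}\label{eq:main}
\Delta^*(\Lambda)=\Delta(q^s)=1+\max_{s'>0}\Big(\theta_{s'}-\frac{\Lambda}{s'}\Big)
=\min_{q\ \mathrm{admissible},\ R(q)\le\Lambda}\Delta(q).
\end{equation}
For $\Lambda\ge h(\lambda)$, $\Delta^*(\Lambda)=1+1/\lambda$. The trade-off is the same if $I(X^n;Z^n)$ replaces $\Lk(X^n\to Z^n)$.
\end{theorem}

Thus the optimal server discards all arrivals while $v_a\le\ell$. After that, its forwarding probability rises toward one.

\subsection{Proof of Optimality}

We first optimize over hazard sequences and then extend the resulting bound to arbitrary policies. Section~\ref{sec:det} needs the same two steps with a different cost. We therefore take any continuous $c:[0,\lambda]\to[0,\infty)$ and put
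\begin{equation}\label{eq:Fc}
F_c(v)=\min_{0\le p\le\lambda}\{c(p)+(1-p)v\}.
\end{equation}

\begin{lemma}[Dinkelbach Recursion]\label{lem:dink}
For each $s>0$, the system \eqref{eq:rec} with $F_c$ in place of $F$ has exactly one solution. The sequence $(v_a)$ is increasing and concave, with $v_a\ge sa$. Moreover,
\begin{equation}\label{eq:ratio}
s\theta=\min_{q\ \mathrm{admissible}}\frac{\sum_aP_a[c(q_a)+sa]}{\sum_aP_a}.
\end{equation}
Any sequence in which each $q_a$ attains $F_c(v_a)$ is admissible and attains this minimum.
\end{lemma}

The proof is in Appendix~\ref{app:dink}. Concavity and $v_0=0$ imply
\begin{equation}\label{eq:subadd}
v_{a+b}\le v_a+v_b.
\end{equation}

A general policy may hold update $r$ and decide its fate after seeing later arrivals. We charge for this update in its arrival slot, whenever it is sent. Fix a horizon $n$, and for $r\in[n]$ define
\begin{equation}
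V_r=\ind{r\in\{U_1,\dots,U_n\}},\qquad Q_r=P(V_r=1\mid Z^{r-1}).
\end{equation}
We have $V_r\le X_r$, and causality makes $X_r$ independent of $Z^{r-1}$. Hence $Q_r\le\lambda$.

\begin{lemma}[Holding Does Not Help]\label{lem:hold}
Let $(\theta,v)$ be as in Lemma~\ref{lem:dink}. Every causal policy satisfies
\begin{equation}\label{eq:hold}
\sum_{r=1}^n\E[c(Q_r)+sG_r]\ \ge\ ns\theta-v_1\Big(2\sum_{r=1}^n\E[G_r]\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Apply the recursion at $a=G_r$, and bound \eqref{eq:Fc} by taking $p=Q_r$. This gives
\begin{equation}\label{eq:onestep}
c(Q_r)+s(G_r-\theta)\ \ge\ Q_rv_{G_r}-(v_{G_r}-v_{G_r-1}).
\end{equation}
Since $G_r$ is a function of $Z^{r-1}$, we have $\E[Q_rv_{G_r}]=\E[V_rv_{G_r}]$. Next, $G_1-1=0$ and $G_{t+1}-1=t-U_t$, so on every sample path
\begin{equation}\label{eq:tele}
\sum_{t=1}^n(v_{G_t}-v_{G_t-1})=v_{n-U_n}+\sum_{t=1}^n\big(v_{t-U_{t-1}}-v_{t-U_t}\big).
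\end{equation}
A term of the last sum vanishes unless $U_t=r>U_{t-1}$ for some $r$. In that case $r\le t$, so $U_{r-1}\le U_{t-1}$. By \eqref{eq:subadd} and monotonicity,
\[
v_{t-U_{t-1}}-v_{t-r}\le v_{r-U_{t-1}}\le v_{r-U_{r-1}}=v_{G_r}.
\]
Each $r$ with $V_r=1$ arises from exactly one such $t$. Thus \eqref{eq:tele} is at most $v_{n-U_n}+\sum_rV_rv_{G_r}$. Summing \eqref{eq:onestep} and taking expectations shows that the left side of \eqref{eq:hold} is at least $ns\theta-\E[v_{n-U_n}]$.

Finally, $v_{n-U_n}\le v_1(n-U_n)$ by \eqref{eq:subadd}. Since $G_t\ge t-U_n$ for $U_n<t\le n$, we have $\sum_tG_t\ge(n-U_n)^2/2$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=\phi$. By \eqref{eq:phider}, the minimizer in \eqref{eq:Fc} is $p=0$ for $v\le\ell$. For $v>\ell$ it solves $(\lambda-p)/(1-p)=e^{-v}$. Substituting into
\[
\phi(p)=h(\lambda)-(1-p)\,h\Big(\frac{\lambda-p}{1-p}\Big)
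\]
shows that $F_\phi=F$, with minimizers \eqref{eq:qs}. The right side of \eqref{eq:qs} is nondecreasing in $v_a$ and tends to $\lambda$ as $v_a\to\infty$. So $q^s$ satisfies the hypotheses of Theorem~\ref{thm:bt}. By Lemma~\ref{lem:dink}, every admissible $q$ satisfies
\begin{equation}\label{eq:lagr}
R(q)+s(\Delta(q)-1)\ge s\theta_s,\quad\text{with equality for }q=q^s.
\end{equation}

\emph{Converse.} The $X_r$ are independent, and $(V_r,Z^{r-1})$ is a function of $Z^n$. Therefore
\begin{equation}\label{eq:info}
\Lk(X^n\to Z^n)\ge I(X^n;Z^n)\ge\sum_{r=1}^nI(X_r;Z^n)\ge\sum_{r=1}^nI(X_r;V_r\mid Z^{r-1})=\sum_{r=1}^n\E[\phi(Q_r)].
\end{equation}
If $\Delta(\pi)<\infty$, the last term of \eqref{eq:hold} is $O(\sqrt n)$. Combining \eqref{eq:hold} and \eqref{eq:info} gives
\begin{equation}\label{eq:conv}
\Lambda(\pi)+s(\Delta(\pi)-1)\ge s\theta_s\qquad\text{for all causal $\pi$ and all $s>0$}.
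\end{equation}

\emph{Achievability.} Appendix~\ref{app:range} shows that $R(q^s)$ is continuous in $s$, with limit $0$ as $s\to0$ and limit $h(\lambda)$ as $s\to\infty$. Choose $s$ with $R(q^s)=\Lambda$. Theorem~\ref{thm:bt} and \eqref{eq:lagr} give a policy with leakage rate at most $\Lambda$ and age at most $\Delta(q^s)=1+\theta_s-\Lambda/s$. Together with \eqref{eq:lagr} and \eqref{eq:conv}, this proves \eqref{eq:main}. For $\Lambda\ge h(\lambda)$, apply Theorem~\ref{thm:bt} with $q\equiv\lambda$.

The statement about mutual information holds because the converse passes through $I(X^n;Z^n)$, and MaxL bounds this quantity from above.
\end{proof}

The converse does not use the particular alphabet of $Z_t$. It applies to any causal finite-valued messages from which the monitor can determine $U_t$. Compressing the time stamps or adding dummy packets therefore cannot improve the trade-off.

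\subsection{The High-Privacy Regime}

Since $\phi(p)\ge\ell p$, a thinning server pays at least $\ell$ nats per update. Its mean time between transmissions is then at least $\tau=\ell/\Lambda$, and its age is at least $(\tau+3)/2$. It can approach the price $\ell$ only by using small hazards. Small hazards make the transmission times irregular, which raises the age. The next theorem gives the best compromise.

Let $\Ai$ be the Airy function, and let $-\alpha=-1.01879\ldots$ be the largest zero of $\Ai'$.

\begin{theorem}[High-Privacy Expansion]\label{thm:airy}
Fix $\lambda\in(0,1)$ and let $\tau=\ln(1/\lambda)/\Lambda$. As $\Lambda\to0$,
\begin{equation}\label{eq:airy}
\Delta^*(\Lambda)=\frac{\tau+3}{2}+\frac{\alpha^2}{2}\Big(\frac{1-\lambda}{\lambda\ln(1/\lambda)}\Big)^{2/3}\tau^{1/3}+O(\tau^{-1/3}).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:airy}. The policy constructed there randomizes each transmission time on the scale $\tau^{2/3}$. On that scale, its survival function tends to $\Ai(x)^2/\Ai(-\alpha)^2$ for $x\ge-\alpha$.

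\section{Optimal Deterministic Policy}\label{sec:det}

We next determine what is lost without private randomness. A deterministic server can still hold updates and base its choices on the entire arrival history. For an integer $k\ge0$, let $q^{(k)}_a=\lambda\ind{a>k}$. This threshold sequence ignores $k$ slots and forwards the next arrival, as in~\cite{inan}.

\begin{theorem}[Optimal Deterministic Trade-off]\label{thm:det}
Let $0<\Lambda\le h(\lambda)$ and $\mu=h(\lambda)/(\lambda\Lambda)$. Write $\mu-1/\lambda=k+f$, with $k$ an integer and $0\le f<1$. Then
\begin{equation}\label{eq:det}
\Delta^*_{\det}(\Lambda)=\frac{\mu+3}{2}+\frac{\lb/\lambda^2+f(1-f)}{2\mu}.
\end{equation}
It is attained by budgeted thinning that time-shares between $q^{(k)}$ and $q^{(k+1)}$.
\end{theorem}

The converse rests on the entropy needed to point at a success in a Bernoulli sequence.

\begin{lemma}[Entropy of a Selected Arrival]\label{lem:entropy}
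Let $B$ take values in $\mathcal S\cup\{*\}$, with $\mathcal S$ finite. Suppose that $P(B\in\mathcal B)\le1-\lb^{|\mathcal B|}$ for all $\mathcal B\subseteq\mathcal S$. Then $H(B)\ge\ld P(B\ne*)$.
\end{lemma}

\begin{proof}
We use Edmonds' description of polymatroid vertices~\cite{edmonds}. Let $\varrho$ be a nondecreasing submodular set function with $\varrho(\emptyset)=0$. Every vertex of the polytope $\{p\ge0:\sum_{i\in\mathcal B}p_i\le\varrho(\mathcal B)\text{ for all }\mathcal B\}$ arises from distinct elements $i_1,\dots,i_j$, $j\ge0$, by setting
\[
p_{i_u}=\varrho(\{i_1,\dots,i_u\})-\varrho(\{i_1,\dots,i_{u-1}\}),\qquad u\in[j],
\]
and setting the other coordinates to zero.

Take $\varrho(\mathcal B)=1-\lb^{|\mathcal B|}$ and $p_i=P(B=i)$. The function $H(B)-\ld P(B\ne*)$ is concave in $p$, so it suffices to check the vertices. There $p_{i_u}=\lambda\lb^{u-1}$, so $B$ records the first success in $j$ Bernoulli trials, with $*$ for none. By the chain rule,
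\[
H(B)=\sum_{u=1}^j\lb^{u-1}h(\lambda)=\ld(1-\lb^j)=\ld P(B\ne*).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
With $\mu_j=j+1/\lambda$, equation \eqref{eq:RD} gives
\[
R_j:=R(q^{(j)})=\frac{\ld}{\mu_j},\qquad
\Delta_j:=\Delta(q^{(j)})=\frac{\mu_j+3}{2}+\frac{\lb}{2\lambda^2\mu_j}.
\]
The function $y\mapsto1/y+\lb y/\lambda^2$ is convex and strictly decreasing on $(0,\lambda]$. Hence so is the piecewise linear function $\Gamma$ through the points $(R_j,\Delta_j)$. The identity
\[
\mu+\frac{f(1-f)}{\mu}=2\mu_k+1-\frac{\mu_k(\mu_k+1)}{\mu}
\]
shows that the right side of \eqref{eq:det} is affine in $\Lambda$ between $R_{k+1}$ and $R_k$. It therefore equals $\Gamma(\Lambda)$.

\emph{Achievability.} Write $\Lambda=\gamma R_k+(1-\gamma)R_{k+1}$. Use $q^{(k)}$ in the frames $m$ with $\lfloor\gamma m\rfloor>\lfloor\gamma(m-1)\rfloor$, and use $q^{(k+1)}$ in the others. The former occupy an asymptotic fraction $\gamma$ of the slots. All forwarding probabilities are $0$ or $1$, so the policy is deterministic. By Theorem~\ref{thm:bt}, its leakage rate is at most $\Lambda$ and its age is at most $\Gamma(\Lambda)$.

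\emph{Converse.} Fix a deterministic policy $\pi$ of finite AoI with $\Lambda(\pi)\le\Lambda$. Divide time into epochs that end at
\[
t_0=0,\qquad t_i=\min\{t>t_{i-1}:Z_t>t_{i-1}\},
\]
where $\min\emptyset=\infty$. An epoch thus ends at the first delivery of an update that arrived during that epoch. Let $N$ be the number of epochs completed by slot $n$. Put $B_i=Z_{t_i}$ if $t_i\le n$, and $B_i=*$ otherwise.

Let $\Xi_i$ be the output string up to slot $\min(t_i,n)$. Both $\Xi_{i-1}$ and $B_i$ are functions of $\Xi_i$, and $\Xi_n=Z^n$. Given $\Xi_{i-1}$ with $t_{i-1}<n$, the arrivals after $t_{i-1}$ are i.i.d.\ Bernoulli$(\lambda)$. For a set $\mathcal B$ of these slots, the event $B_i\in\mathcal B$ requires an arrival in $\mathcal B$. Lemma~\ref{lem:entropy} therefore applies conditionally, and
\begin{equation}\label{eq:epochs}
\Lk(X^n\to Z^n)\ge I(X^n;Z^n)=H(Z^n)\ge\sum_{i=1}^nH(B_i\mid\Xi_{i-1})\ge\ld\,\E[N].
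\end{equation}

Now let $\pi'$ be the causal policy that simulates $\pi$, sends the freshest arrival in each slot $t_i$, $i\ge1$, and is otherwise silent. For $t_i\le t<t_{i+1}$, policy $\pi$ has delivered only updates that arrived by slot $t_i$, and $\pi'$ has delivered the freshest of those. So the gaps satisfy $G'_t\le G_t$ for all $t$. Every completed epoch contains an arrival, so $\sum_rV'_r=N$ and $\sum_r\E[Q'_r]=\E[N]$.

Apply Lemma~\ref{lem:hold} to $\pi'$ with the linear cost $c(p)=\ld p$. With \eqref{eq:epochs}, this gives $\Lambda+s(\Delta(\pi)-1)\ge s\theta$. For this cost, $\lambda\ind{v_a>\ld}$ attains $F_c(v_a)$. This is a threshold sequence, because $v_a$ increases to infinity. Since $c=\phi$ on $\{0,\lambda\}$, \eqref{eq:ratio} becomes
\[
s\theta=\min_{j\ge0}\{R_j+s(\Delta_j-1)\}.
\]
Choose $s$ so that $-1/s$ is the slope of $\Gamma$ on $[R_{k+1},R_k]$. By convexity, the minimum equals $\Lambda+s(\Gamma(\Lambda)-1)$. Hence $\Delta(\pi)\ge\Gamma(\Lambda)$.
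\end{proof}

Theorems~\ref{thm:airy} and~\ref{thm:det} give the value of private randomness:
\begin{equation}
\lim_{\Lambda\to0}\frac{\Delta^*_{\det}(\Lambda)}{\Delta^*(\Lambda)}=\frac{h(\lambda)}{\lambda\ln(1/\lambda)}>1.
\end{equation}
This ratio equals $2$ at $\lambda=1/2$ and tends to infinity as $\lambda\to1$.

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} collects the leading terms. It also evaluates the closed forms for $\lambda=1/2$ and a budget of one bit per $100$ slots, that is, $\Lambda=(\ln2)/100$. No simulation is involved.

\begin{table}[ht]
\centering
\caption{Age under a constraint on the leakage to the monitor}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Policy class&Best age as $\Lambda\to0$&Age at $\lambda=1/2$, $\Lambda=(\ln2)/100$\\
\hline
Decoupled LCFS&$\ln(1/\Lambda)/(2\Lambda)$&$501$ (best DAD, period $997$)\\
Coupled LCFS&$1/(\lambda\Lambda)$&$288.5$ (infimum)\\
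All deterministic policies&$h(\lambda)/(2\lambda\Lambda)$&$101.5$ (minimum)\\
All causal policies&$\ln(1/\lambda)/(2\Lambda)$&minimum between $51.5$ and $55.2$\\
\hline
\end{tabular}
\end{table}

In the last row, the lower bound is $(\tau+3)/2$ with $\tau=100$. The upper bound comes from a simple budgeted policy, which ignores $89$ slots and then forwards each arrival with probability $1/8$. It has $\E[D]=105$ and $\Var(D)=240$, so its age is at most $55.15$. It spends $16\phi(1/16)$ nats, or about $1.048$ bits, per update, which is within the budget. The expansion \eqref{eq:airy} without its error term gives $54.6$.

\section{Conclusion and Future Work}\label{sec:conc}

For Bernoulli arrivals of known rate, we found the exact trade-off between AoI and leakage to a monitor that reads time stamps, both over all causal servers and over deterministic ones. In each case an optimal server forwards or discards every update on arrival. At high privacy, a deterministic server pays $h(\lambda)/\lambda$ nats per update, and private randomness lowers the price to $\ln(1/\lambda)$.

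Several questions remain. Our policies use frames of growing length, and we have not determined the best performance at a finite horizon or with bounded memory. The converse uses independence of the arrivals, so Markov sources need a new argument. It also uses concavity of $(v_a)$, which can fail for a convex penalty on the age. Whether holding an update helps under such a penalty is open.

\section{Appendix}

\subsection{Proofs of Theorem~\ref{thm:lcfs} and Corollary~\ref{cor:lcfs}}\label{app:lcfs}

Write $\Sigma_n=\exp\Lk(X^n\to Z^n)$. For an output $z^n$, let $x(z^n)$ be the input whose arrivals are exactly the updates delivered in $z^n$. The left sides of \eqref{eq:coupled} and \eqref{eq:decoupled} are at least $2$ at $z=1$ and decrease continuously and strictly to $0$. So the roots exist and are unique.

\emph{Coupled policies.} Let $g$ be the distribution of $S$. An output is a family of disjoint intervals $[r,t]\subseteq[n]$, one for each update $r$ delivered in slot $t$. Under any input its likelihood is at most $\prod g(t-r+1)$, with equality under $x(z^n)$. Splitting the sum according to whether an interval ends at $n$ gives
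\[
\Sigma_0=1,\qquad \Sigma_n=\Sigma_{n-1}+\sum_{d=1}^ng(d)\Sigma_{n-d}.
\]
At the root of \eqref{eq:coupled}, $\Sigma_nz^{-n}$ is the renewal sequence of an aperiodic distribution with finite mean. It has a positive limit by the renewal theorem, so the leakage rate is $\ln z$.

This rate is at most $\Lambda$ exactly when $\E[e^{-\Lambda(S-1)}]\le e^\Lambda-1$. If $\lb\le e^{-\Lambda}$, this implies $\E[\lb^{S-1}]\le e^\Lambda-1$, and \eqref{eq:oldages} gives the lower bound in the corollary. To approach the bound, take $0<p<e^\Lambda-1\le1$. Let $S=1$ with probability $p$, and let $S$ be a large constant otherwise. The constraint holds when that constant is large enough, and the age is at most $1+1/(\lambda p)$.

\emph{Decoupled policies.} Given the dump times, the output is a function of the input. If some input produces $z^n$ under these dump times, then so does $x(z^n)$. Thus $\max_{x^n}P(z^n\mid x^n)$ is the probability that $z^n$ is in the range of this random function, and $\Sigma_n$ is the expected size of the range. This follows the argument of~\cite[Lemma~2 and Theorem~3]{source}. The size is $\prod(D_i+1)$, taken over the dump intervals completed by slot $n$. With $g$ now the distribution of $D$, for $n$ at least the largest value of $D$ we have
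\[
\Sigma_n=\sum_dg(d)(d+1)\Sigma_{n-d}.
\]
At the root of \eqref{eq:decoupled}, $\Sigma_nz^{-n}$ is a convex combination of its earlier values. It stays between two positive constants, so the leakage rate is $\ln z$.

If this rate is at most $\Lambda$, then $\E[(D+1)e^{-\Lambda D}]\le1$. Jensen's inequality, applied to the law of $D$ and to its size-biased law, gives
\[
2e^{-\Lambda\E[D]}\le1,\qquad \E[D]\exp\big(-\Lambda\E[D^2]/\E[D]\big)\le1.
\]
Hence $\E[D^2]/\E[D]\ge\Lambda^{-1}\ln((\ln2)/\Lambda)$. Conversely, DAD with period $d$ leaks $\ln(d+1)/d$, and the least feasible $d$ is asymptotic to $\Lambda^{-1}\ln(1/\Lambda)$. Now use \eqref{eq:oldages}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bt}}\label{app:bt}

Under the hypotheses $P_a$ decays geometrically, so $q$ is admissible. Constants in this proof may depend on $q$. Write $R=R(q)$, and number the slots of frame $m$ from $1$ to $m$. Updates are sent only on arrival, so $Z$ and $Y$ determine each other. Let $K_t$ be the counter in slot $t$, and let $J_t$ be the ledger after that slot.

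\emph{Leakage.} Define binary distributions by $W_a(1\mid x)=xq_a/\lambda$ and $\overline W_a(1)=q_a$. The ledger entry \eqref{eq:ledger} equals $\ln(W_a(y\mid x)/\overline W_a(y))$, and it is at most $b=\max\{\ell,\ln(1/\lb)\}$. Since $K_t$ is a function of $y^{t-1}$, the product $\overline W(y^j)=\prod_{t\le j}\overline W_{K_t}(y_t)$ is a probability distribution on $\{0,1\}^j$.

Take $(x^m,y^m)$ of positive likelihood. Let $\nu$ be the slot in which the budget is first exceeded, or $m$ if there is none. Then $y_t=0$ for $t>\nu$, and
\[
P(y^m\mid x^m)=e^{J_\nu}\overline W(y^\nu),\qquad J_\nu\le mR+m^{2/3}+b.
\]
It follows that
\[
\max_{x^m}P(y^m\mid x^m)\le e^{mR+m^{2/3}+b}\sum_{j=1}^m\overline W(y^j)\ind{y_t=0\text{ for all }t>j}.
\]
Summing over $y^m$ bounds the MaxL of the frame by $mR+m^{2/3}+b+\ln m$.

\emph{Probability of exceeding the budget.} Consider the \emph{free run} of a frame, which uses the same arrivals and coins but ignores the budget. We continue it beyond slot $m$ when convenient. Let $D_a$ be the number of slots up to and including the next transmission, starting from counter value $a$. Since $q$ is nondecreasing, $\E[D_a]\le\E[D]$. The function
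\[
\chi(a)=\E\sum_{j=0}^{D_a-1}\big(\phi(q_{a+j})-R\big)
\]
is therefore bounded. It satisfies $\chi(1)=0$ and $\chi(a)=\phi(q_a)-R+(1-q_a)\chi(a+1)$. Hence $M_t=J_t-tR+\chi(K_{t+1})$ is a martingale with $M_0=0$.

Its increments $\xi_t$ are bounded above by a constant $C_0>0$. Their conditional second moments are also bounded. Indeed, the only unbounded term is $\ln(1-q_a/\lambda)$, which occurs with probability $\lambda(1-q_a/\lambda)$, and $y\ln^2y$ is bounded on $(0,1]$. Since $e^y\le1+y+e^{C_0}y^2/2$ for $y\le C_0$, there is a constant $C_1$ with
\[
\E[e^{u\xi_t}\mid\text{past}]\le e^{C_1u^2},\qquad0\le u\le1.
\]
Exceeding the budget at some $t\le m$ forces $M_t>m^{2/3}-\sup|\chi|$. Markov's inequality with $u=m^{-1/2}$ and a union bound show that this has probability $O(me^{-m^{1/6}})$.

\emph{Age.} Call a frame \emph{bad} if its free run exceeds the budget or makes no transmission within the frame. The probability $\epsilon_m$ of this event decays faster than any power of $m$. The gap never exceeds $m^2$ in frame $m$. So the event that frame $m-1$ or frame $m$ is bad contributes at most $m^3(\epsilon_{m-1}+\epsilon_m)=o(1)$ to the expected sum of the gaps.

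Otherwise both frames agree with their free runs. The gap in slot $t$ of frame $m$ is then $K_t+(K'-1)\ind{t\le D}$. Here $D$ is the first transmission slot of the free run of frame $m$, and $K'$ is the counter after the last slot of the free run of frame $m-1$. These two variables are independent. In a free run $P(K_t=a)\le P_a$, so $\E[K']\le\sum_aaP_a$. The second term of the gap thus contributes $O(1)$ in total.

To bound $\sum_{t\le m}K_t$, continue the free run to its first transmission at or after slot $m$. The expected length of this run is at most $m+\E[D]$. Wald's identity, applied to the cycle lengths and to the cycle sums $D(D+1)/2$, gives
\[
\E\sum_{t\le m}K_t\le(m+\E[D])(\Delta(q)-1).
\]
This proves the age bound for frame $m$. The previous frame entered only through $\epsilon_{m-1}$ and $\E[K']$, so the bound also holds for a schedule of two sequences.

Finally, the frames are independent input-output pairs, so their leakages add. Rounding the horizon $n$ up to the end of a frame adds $O(\sqrt n)$ slots. It cannot decrease the leakage or the sum of the ages. The bounds on $\Lambda(\pi)$ and $\Delta(\pi)$ follow. \hfill$\square$

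\subsection{Proof of Lemma~\ref{lem:dink}}\label{app:dink}

For real $x$, define the Dinkelbach function
\begin{equation}\label{eq:w}
w(x)=\inf_{q\ \mathrm{admissible}}\sum_{a\ge1}P_a\,[c(q_a)+s(a+x)].
\end{equation}
It is finite, because $q\equiv\lambda$ is admissible and each sum is at least $s\sum_a\min(0,a+x)$. It is an infimum of affine functions with slopes $s\E[D]\ge s$. So $w$ is concave and continuous, and $w(x')-w(x)\ge s(x'-x)$ for $x'>x$. There is thus a unique $\theta$ with $w(-\theta)=0$. Separating the first term in \eqref{eq:w} gives
\[
w(x)=s(1+x)+F_c(w(x+1)).
\]
Hence $v_a=w(a-\theta)$ satisfies the recursion. This sequence is increasing and concave, with $v_0=0$ and $sa\le v_a\le av_1$. This proves existence.

Now let $(\theta',v')$ be any solution, and fix $j\ge0$. For every admissible $q$ and every $a\ge1$,
\begin{equation}\label{eq:verif}
P_av'_{j+a-1}\le P_a[c(q_a)+s(a+j-\theta')]+P_{a+1}v'_{j+a}.
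\end{equation}
The last term tends to zero, because $aP_a\to0$ and $v'_a=O(a)$. Summing over $a$ and taking the infimum over $q$ gives $v'_j\le w(j-\theta')$.

Since $F_c\ge0$ on $[0,\infty)$, the recursion gives $v'_{a-1}\ge s(a-\theta')\to\infty$. Suppose each $q_a$ attains $F_c(v'_{j+a})$. Comparing with $p=\lambda$ gives $(\lambda-q_a)v'_{j+a}\le c(\lambda)$. So $q_a\to\lambda$, and this $q$ is admissible. It makes \eqref{eq:verif} an equality. Thus $v'_j=w(j-\theta')$, and this $q$ attains the infimum. The case $j=0$ gives $\theta'=\theta$, which proves uniqueness.

It also shows that $\sum_aP_a[c(q_a)+sa]\ge s\theta\sum_aP_a$ for all admissible $q$, with equality for any sequence of minimizers. This is \eqref{eq:ratio}. \hfill$\square$

\subsection{The Range of $R(q^s)$}\label{app:range}

The function $\tilde w(s,y)=\inf_q\sum_aP_a[\phi(q_a)+sa+y]$, with the infimum over admissible $q$, is finite and concave on $(0,\infty)\times\mathbb R$. It is therefore continuous. By \eqref{eq:ratio}, $s\theta_s$ is also finite and concave in $s$. So $v_a=\tilde w(s,sa-s\theta_s)$ and $q^s_a$ are continuous in $s$. The bound $v_a\ge sa$ makes $P_a$ decay geometrically, uniformly for $s$ bounded away from zero. By dominated convergence, $R(q^s)$ is continuous.

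As $s\to\infty$, $v_1\ge s$ gives $q^s_1\to\lambda$. Since $q^s_1\le q^s_a\le\lambda$, we get $R(q^s)\to h(\lambda)$. For $s\le\lambda^2$, the constant hazard $\sqrt s$ in \eqref{eq:ratio} gives $0\le R(q^s)\le s\theta_s\le\phi(\sqrt s)+\sqrt s$. This tends to zero with $s$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:airy}}\label{app:airy}

We use these standard facts~\cite{dlmf}: $\Ai''(x)=x\Ai(x)$, $\Ai>0$ on $[-\alpha,\infty)$, and $\Ai$ and $\Ai'$ decay faster than exponentially at $+\infty$. Put $\rho=-\Ai'/\Ai$ on $[-\alpha,\infty)$, and $\rho=0$ to the left of $-\alpha$. Since $(\Ai'^2-x\Ai^2)'=-\Ai^2$, for $x>-\alpha$ we have
\begin{equation}\label{eq:rho}
\rho'(x)=\rho(x)^2-x=\frac{\int_x^\infty\Ai^2}{\Ai(x)^2}=\int_0^\infty\exp\Big(-2\int_x^{x+y}\rho\Big)dy>0.
\end{equation}
So $\rho$ increases, and the last expression shows that $\rho'$ decreases from its initial value $\alpha$. Thus $\rho$ is nonnegative, nondecreasing and $\alpha$-Lipschitz on $\mathbb R$. It is unbounded because $\rho^2>x$.

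Let $T_*$ have survival function $\psi_*^2$, where $\psi_*(x)=\exp(-\int_{-\infty}^x\rho)$. For $x\ge-\alpha$ we have $\psi_*(x)=\Ai(x)/\Ai(-\alpha)$. The variable $T_*$ has hazard rate $2\rho$ and moments of all orders.

\begin{lemma}[Airy Inequality]\label{lem:airy}
Let $T$ have finite variance and $P(T>x)=\psi(x)^2$, with $\psi\ge0$ Lipschitz. Then
\[
\sd(T)\int_{\mathbb R}\psi'^2\ \ge\ (\alpha^2/3)^{3/2}.
\]
Moreover $\E[T_*]=0$, $\Var(T_*)=\alpha^2/3$ and $\E[\rho(T_*)]=2\alpha^2/3$.
\end{lemma}

\begin{proof}
From $(\psi'+\rho\psi)^2\ge0$ we get $\psi'^2\ge-\rho(\psi^2)'-\rho^2\psi^2$. Integrate by parts over $[-\alpha,\infty)$. The boundary terms vanish, since $\rho(-\alpha)=0$, $\rho$ grows at most linearly, and $T$ is integrable. By \eqref{eq:rho},
\[
\int_{\mathbb R}\psi'^2\ge\int_{-\alpha}^\infty(\rho'-\rho^2)\psi^2=-\int_{-\alpha}^\infty x\psi^2\,dx.
\]
Also $\E[T^2]\ge\E[\max(T,-\alpha)^2]=\alpha^2+2\int_{-\alpha}^\infty x\psi^2\,dx$. Hence
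\begin{equation}\label{eq:ground}
2\int_{\mathbb R}\psi'^2+\E[T^2]\ge\alpha^2,
\end{equation}
with equality for $T_*$. Applying \eqref{eq:ground} to $\beta(T-\E[T])$ gives
\[
2\beta^{-1}\int_{\mathbb R}\psi'^2+\beta^2\Var(T)\ge\alpha^2\qquad\text{for all }\beta>0.
\]
Minimizing over $\beta$ proves the inequality of the lemma.

For $T_*$, equality in \eqref{eq:ground} forces $\E[T_*]=0$ and makes $\beta=1$ the minimizer. So $\int\psi_*'^2=\Var(T_*)=\alpha^2/3$. Finally, $\E[\rho(T_*)]=\int2\rho^2\psi_*^2=2\int\psi_*'^2$.
\end{proof}

Set $\delta=(\alpha^2/3)(\kappa/\ell)^{2/3}\tau^{1/3}$. For an admissible $q$, write $\mu=\E[D]$ and $\sigma=\sd(D)$. By \eqref{eq:RD} and \eqref{eq:main}, it suffices to prove
\begin{equation}\label{eq:goal}
\min_{R(q)\le\Lambda}\Big(\mu+\frac{\sigma^2}{\mu}\Big)=\tau+3\delta+O(\tau^{-1/3}).
\end{equation}

\emph{Lower bound.} For $0\le p\le\lambda$,
\begin{equation}\label{eq:philow}
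\phi(p)\ge\ell p+2\kappa\big(1-\sqrt{1-p}\big)^2.
\end{equation}
Indeed, the two sides have the same value and derivative at $0$. The second derivative of the right side is $\kappa(1-p)^{-3/2}$, which is at most $\phi''(p)$ by \eqref{eq:phider}.

Let $q$ be admissible with $R(q)\le\Lambda$. Let $\psi$ equal $1$ on $(-\infty,0]$ and linearly interpolate the values $\psi(j)=\sqrt{P_{j+1}}$ at the integers $j\ge0$. Then
\[
\int\psi'^2=\sum_aP_a\big(1-\sqrt{1-q_a}\big)^2.
\]
If $T$ has survival function $\psi^2$, then $\lceil T\rceil$ has the law of $D$, so $\sd(T)\le\sigma+1/2$. Using $\sum_aP_aq_a=1$, \eqref{eq:philow} and Lemma~\ref{lem:airy}, we obtain
\[
\Lambda\mu\ge\sum_aP_a\phi(q_a)\ge\ell+\frac{2\kappa(\alpha^2/3)^{3/2}}{\sigma+1/2}.
\]
Dividing by $\Lambda=\ell/\tau$ shows that $y:=\mu-\tau$ satisfies $y\ge2\sqrt{\delta^3\tau}/(\sigma+1/2)>0$.

If $y\ge3\delta$, the lower bound in \eqref{eq:goal} is immediate. Otherwise $\mu=\tau(1+O(\tau^{-2/3}))$, and $2\sqrt{\delta^3\tau}/y$ is at least a positive constant times $\tau^{2/3}$. Hence
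\[
\sigma\ge\frac{2\sqrt{\delta^3\tau}}{y}\big(1-O(\tau^{-2/3})\big),
\]
uniformly in $q$. By the arithmetic-geometric mean inequality,
\[
y+\frac{\sigma^2}{\mu}\ge\Big(\frac y2+\frac y2+\frac{4\delta^3}{y^2}\Big)\big(1-O(\tau^{-2/3})\big)\ge3\delta-O(\tau^{-1/3}).
\]

\emph{Upper bound.} Let $\omega=(\kappa\tau^2/\ell)^{1/3}$, so that
\begin{equation}\label{eq:omega}
\frac{\omega^2}{\tau}=\frac{\kappa\tau}{\ell\omega}=\frac{3\delta}{\alpha^2}.
\end{equation}
Let $T_\omega$ have hazard rate $\min(2\rho,\lambda\omega)$. The cap takes effect at a point $x_\omega\ge\lambda\omega/(2\alpha)-\alpha$. Couple the variables so that $T_\omega=T_*$ when $T_*\le x_\omega$, and otherwise $T_\omega-x_\omega$ is an independent exponential variable of rate $\lambda\omega$. Since $T_*$ has moments of all orders,
\begin{equation}\label{eq:couple}
\E[(T_\omega-T_*)^2]=O(\omega^{-2}).
\end{equation}

For a real shift $d>\alpha\omega$, put $D=\lceil d+\omega T_\omega\rceil\ge1$. Its hazard $q_a$ is at most the integral of the hazard rate of $T_\omega$ over an interval of length $1/\omega$ ending at $(a-d)/\omega$. So
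\[
q_a\le\min\Big\{\lambda,\ \frac2\omega\,\rho\Big(\frac{a-d}{\omega}\Big)\Big\}.
\]
Thus $q$ is admissible, and $q_D\le(2/\omega)\rho(T_\omega+1/\omega)$. By \eqref{eq:phider} and boundedness of $\phi$, there is a constant $C_2$ with $\phi(p)\le\ell p+\kappa p^2/2+C_2p^3$ on $[0,\lambda]$. We use $P_aq_a=P(D=a)$, the Lipschitz property of $\rho$, \eqref{eq:couple} and Lemma~\ref{lem:airy} to obtain
\[
\sum_aP_a\phi(q_a)\le\ell+\frac\kappa2\E[q_D]+C_2\E[q_D^2]\le\ell+\frac{2\kappa\alpha^2}{3\omega}+\frac{C_3}{\omega^2}=:I_\omega,
\]
where $C_3$ does not depend on $d$ or on large $\omega$.

The mean $\E[D]=d+O(1)$ is continuous in $d$, because $T_\omega$ has a density. Since $\omega=o(\tau)$, for large $\tau$ we can choose $d>\alpha\omega$ with $\mu=I_\omega/\Lambda$. Then $R(q)\le\Lambda$, and \eqref{eq:omega} gives $\mu=\tau+2\delta+O(\tau^{-1/3})$. By \eqref{eq:couple} and Lemma~\ref{lem:airy}, $\sigma\le\alpha\omega/\sqrt3+O(1)$. Therefore $\sigma^2/\mu\le\delta+O(\tau^{-1/3})$, which proves \eqref{eq:goal}. \hfill$\square$

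\end{document}
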